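# Primal cutting plane proofs for 0/±1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal cutting plane proof certifies that an integer point $\bar x$ is optimal using only cuts that are tight at $\bar x$. We determine the cost of this restriction when $\bar x$ is a vertex of the linear relaxation and no variable can move more than one unit away from $\bar x$. Let $q$ be the number of variables that may move in both directions, so that $q=0$ for 0/1 programs.

We construct such programs, with $q+1$ variables and coefficients of $O(q\log q)$ bits, that are solved by two Chvátal–Gomory cuts but need $q^{(1/2-o(1))q}$ rounds of primal cuts, even if split cuts are admitted. This exceeds the number of integer points in the bounding box. The constant $1/2$ is optimal: in this class, every Chvátal–Gomory proof can be replaced by a primal one whose length is at most $3^q q^{q/2}$ times a polynomial in the size of the program and the proof.

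We also prove an exponential lower bound for primal cuts from arbitrary disjunctions with a fixed number of terms. For 0/1 programs, we prove a superexponential lower bound for Chvátal–Gomory cuts that must be tight at two given optimal solutions.

## 1. Introduction

Eisenbrand, Rinaldi and Ventura [9] showed that optimization over a 0/1 polytope is polynomial time equivalent to *primal separation*, in which only inequalities tight at a given vertex are sought. They raise the comparison of primal and standard separation for general integral polyhedra and settle the 0/1 case. One of their motivations is certification. If $\bar x$ is optimal, then linear programming duality provides a certificate consisting of valid inequalities that are tight at $\bar x$.

An oracle for the integer hull supplies these inequalities directly. A general purpose cutting plane method has to derive them from a relaxation, and the intermediate cuts of a short derivation need not be tight at $\bar x$. The primal algorithms of Young [16] and Glover [11] forgo such intermediate cuts: while the incumbent stays fixed, they add only Chvátal–Gomory cuts that are tight at it. See [14, 12, 3] for later work on primal cuts.

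We ask how far the equivalence of primal and standard cuts extends to such derivations, and we relax the 0/1 hypothesis only slightly. A 0/1 variable can move one unit away from its incumbent value, in one direction. We allow some variables to move one unit in either direction. After translating and reflecting, we may assume that $\bar x=0$.

An *$(n,q)$-program* consists of a rational polytope

$$Q\subseteq[-1,1]^q\times[0,1]^{n-q},$$

given by integral inequalities, and a vector $c\in\mathbb Z^n$. We require that $0$ is a vertex of $Q$ and maximizes $c^Tx$ over $Q\cap\mathbb Z^n$. A *standard proof* adds Chvátal–Gomory cuts until $c^Tx\le 0$ is valid. A proof is *primal* if all its cuts are tight at $0$.

Our main result is a lower bound.

**Theorem 1.** *For every $q\ge2$ there is a $(q+1,q)$-program, with $O(q)$ inequalities and coefficients of $O(q\log q)$ bits, such that:*

1. *the origin is the unique optimal solution, and there is a standard proof with two cuts;*
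2. *every primal proof needs at least $q^{(1/2-o(1))q}$ rounds, even if each round may add any finite number of split cuts tight at $0$.*

The box has only $2\cdot3^q$ integer points. Thus a method that starts at the optimum and adds only primal split cuts is slower than complete enumeration, however it selects its cuts. The exponent cannot be improved.

**Theorem 2.** *Suppose that an $(n,q)$-program and a standard proof for it have total encoding length $s$. Then the program has a primal proof with at most $3^q q^{q/2}s^{O(1)}$ Chvátal–Gomory cuts.*

Here $0^0=1$. Together, the two theorems show that the restriction to primal cuts has polynomial cost exactly when $q=O(\log n/\log\log n)$.

To our knowledge, no superpolynomial gap between primal and standard proofs has been published. Mathis [13] gave a counterexample to one particular primal algorithm. Lower bounds on the Chvátal rank [4, 15] apply to both kinds of proof and do not separate them. In the 0/1 cube the Chvátal rank is $O(n^2\log n)$ [10] and can be $\Omega(n^2)$ [15]. Theorem 1 also contrasts with results on edge walks, where passing from two values per variable to three keeps the paths to an optimum polynomially short [7, 2].

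Our lower bound follows a surviving fractional point from round to round, as in [4, 6], and uses the ill-conditioned matrices of Alon and Vũ [1]. The upper bound uses bit scaling, as in [10], and the lifting of cuts from faces, as in [5].

Theorems 1 and 2 are proved in Sections 3 and 4. Section 5 shows that an exponential gap persists for disjunctions with any fixed number of terms. Section 6 derives the threshold for $q$ and returns to 0/1 programs.

The examples have large coefficients. We make no claim for programs with small coefficients, or for methods that also use cuts tight only at nonoptimal solutions.

## 2. Preliminaries and notation

We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. The vectors $\pm e_i$ are the *signed unit vectors*. For $a\in\mathbb Z^n$, let $a^{(k)}$ be $a/2^k$ with every component rounded toward zero, and let $\ell(a)=\lceil\log_2(\|a\|_\infty+1)\rceil$. Then

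$$a^{(0)}=a,\qquad a^{(k)}=0\ \text{ for } k\ge\ell(a),\qquad a^{(k)}-2a^{(k+1)}\in\{0,\pm1\}^n.$$

Let $R\subseteq\mathbb R^n$ be a polytope. We use three kinds of cuts, each more general than the preceding one.

- A *Chvátal–Gomory cut* (CG cut) of $R$ is an inequality $a^Tx\le\beta$ with integral $a$ and $\beta$ such that $a^Tx<\beta+1$ on $R$.
- A *split cut* of $R$ is an inequality satisfied by all points of $R$ outside an open strip $\{x\mid\pi_0<\pi^Tx<\pi_0+1\}$, where $\pi$ and $\pi_0$ are integral.
- For $k\ge2$, a *$k$-term cut* of $R$ is an inequality valid for $R\cap T_1,\dots,R\cap T_k$, where $T_1,\dots,T_k$ are convex sets covering $\mathbb Z^n$.

A cut of $R$ holds at all integer points of $R$, and it is also a cut of every polytope contained in $R$. A cut is *primal* if its right-hand side is $0$.

A *round* adds finitely many cuts of the current polytope. A *proof* is a finite sequence of rounds after which $c^Tx\le0$ is valid. Its *length* is its number of cuts. Unless stated otherwise, proofs use CG cuts. A *refutation* of a polytope is a sequence of CG cuts that makes it empty.

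We use one external result.

**Theorem 3 (Alon and Vũ [1]).** *The largest absolute value of an entry of $A^{-1}$, over all invertible $A\in\{0,1\}^{r\times r}$, is $r^{(1/2+o(1))r}$.*

The requirement that $0$ be a vertex of $Q$ holds in simplex-based primal methods. Without it, a primal proof may not exist. For example, let $Q$ have vertices $(-1,-1)$, $(1,-1)$, $(\frac12,1)$ and $(-1,0)$, and let $c=(1,2)$. An inequality $a^Tx\le0$ that holds at the integer points of $Q$ has $a_2\ge a_1\ge0$. If $a$ is integral and nonzero, then $a^Tx\ge1$ at $(\frac12,1)$. So $Q$ has no nontrivial primal CG cut.

## 3. A lower bound for primal split cuts

We construct a polytope containing a segment of fractional points that must be cut off. Its integer points force every primal cut to be very steep along this segment. As a result, one round removes only a very short piece of it.

### 3.1. The program

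Let $A$ attain the maximum in Theorem 3 for $r=q-1$, and put

$$G=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2A\end{pmatrix}\in\{\pm1\}^{q\times q}.$$

The Schur complement of the upper left entry is $-2A$. Hence $G$ is invertible, and the lower right block of $G^{-1}$ is $-\frac12A^{-1}$. Some entry of $G^{-1}$ therefore has absolute value $\Lambda=q^{(1/2+o(1))q}$.

Permute the rows and columns of $G$ so that this entry of the inverse is in position $(1,1)$. Then negate column $j$ of $G$ whenever $(G^{-1})_{j1}<0$. The columns $g_1,\dots,g_q$ of the resulting matrix, again called $G$, satisfy

$$e_1=\sum_{j=1}^q\lambda_jg_j,\qquad\lambda\ge0,\qquad\lambda_1=\Lambda.\tag{1}$$

Put $u_j=\frac12(g_1-g_j)$ for $j\ge2$. Since $G$ has entries $\pm1$, we have

$$V=\{0,g_1,\dots,g_q,u_2,\dots,u_q\}\subseteq\{0,\pm1\}^q.$$

In the coordinates $\mu=G^{-1}x$, define the cone $C$ by

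$$\mu_1\ge0,\qquad\mu_1+\mu_j\ge0\quad(j=2,\dots,q).$$

It contains $V$, and by (1) it contains $e_1$. Multiplying these inequalities by $|\det G|$ gives $C=\{x\mid Bx\ge0\}$ for an invertible integral matrix $B$. By Hadamard's inequality, the entries of $B$ have $O(q\log q)$ bits.

Let $Q$ be the set of all $(x,z)\in[-1,1]^q\times[0,1]$ with

$$2x_2+3z\le4,\qquad-2x_2+3z\le2,\qquad B(2x-ze_2)\ge0.\tag{2}$$

Let $\sigma^T=\mathbf 1^TB$. The objective is to maximize

$$(\|\sigma\|_1+1)\,z-\sigma^Tx.$$

The constraints $z\ge0$ and $B(2x-ze_2)\ge0$ are linearly independent and tight at $0$, so $0$ is a vertex of $Q$. Substitution shows that $Q$ contains $V\times\{0\}$ and the points

$$p(\tau)=\left(\tau e_1+\tfrac12e_2,\ 1\right),\qquad0\le\tau\le1.$$

Every $p(\tau)$ has objective value at least $1$.

**Lemma 1.** *The origin is the unique optimal solution, and there is a standard proof with two cuts.*

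*Proof.* Adding $z\le1$ to the first inequality of (2) gives $x_2+2z\le\frac52$. Thus $x_2+2z\le2$ is a CG cut. Adding twice this cut to the second inequality of (2) gives $7z\le6$, so $z\le0$ is a CG cut.

Every remaining point has $z=0$ and $Bx\ge0$. Its objective value is $-\mathbf 1^TBx$, which is negative unless $x=0$. □

### 3.2. The progress of one round

**Lemma 2.** *Let $0\le\tau\le1-1/\Lambda$. Let $R$ be a polytope containing $V\times\{0\}$ and all $p(\theta)$ with $\tau\le\theta\le1$. Then every primal split cut of $R$ holds at all $p(\theta)$ with $\tau+1/\Lambda\le\theta\le1$.*

*Proof.* Write the cut as $\varphi\le0$ and its strip as $S=\{\pi_0<\pi<\pi_0+1\}$. Here $\varphi$ and $\pi$ are linear functions of $(x,z)$, and $\pi$ has integral coefficients. For $v\in\mathbb R^q$ we abbreviate $\varphi(v,0)$ and $\pi(v,0)$ by $\varphi(v)$ and $\pi(v)$.

The cut holds at the integer points of $R$, so $\varphi(v)\le0$ for all $v\in V$. Put $\gamma=-\varphi(g_1)\ge0$. The identities $g_1=g_j+2u_j$ and (1) give

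$$\varphi(v)\ge-\gamma\quad(v\in V),\qquad\varphi(e_1)\le-\Lambda\gamma.\tag{3}$$

Let $p=p(\tau)$ and $p'=p(\tau+1/\Lambda)$. By (3), the function $\varphi(p(\theta))$ is nonincreasing in $\theta$, and

$$\varphi(p')\le\varphi(p)-\gamma.\tag{4}$$

It suffices to show that $\varphi(p')\le0$.

If $p$ or $p'$ lies outside $S$, then that point satisfies the cut and we are done. Suppose next that for some $v\in V$ the midpoint $m_v$ of $p$ and $(v,0)$ lies outside $S$. Since $m_v\in R$, we get $\varphi(p)\le-\varphi(v)\le\gamma$. Now (4) gives $\varphi(p')\le0$.

It remains to exclude the case that $p$, $p'$ and all $m_v$ lie in $S$. In this case the integer $\pi(v)=2\pi(m_v)-\pi(p)$ lies strictly between $\pi_0-1$ and $\pi_0+2$. Hence

$$\pi(v)\in\{\pi_0,\pi_0+1\}\qquad(v\in V).$$

The difference $\pi(g_1)-\pi(g_j)=2\pi(u_j)$ is even and has absolute value at most one. So all $\pi(g_j)$ equal the same integer $\kappa$.

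If $\kappa\ne0$, then (1) gives $|\pi(e_1)|\ge\Lambda$. Thus $|\pi(p')-\pi(p)|\ge1$, which is impossible for two points of $S$. If $\kappa=0$, then $\pi$ is an integer multiple of $z$, because the $g_j$ span $\mathbb R^q$. Then $\pi(p)$ is an integer, contradicting $p\in S$. □

*Proof of Theorem 1.* The first assertion is Lemma 1. No cut removes a point of $V\times\{0\}$. By Lemma 2 and induction, all points $p(\theta)$ with $t/\Lambda\le\theta\le1$ survive any $t\le\Lambda$ rounds of primal split cuts. In particular, $p(1)$ survives, and its objective value is at least $1$. Every primal proof therefore has more than $\Lambda$ rounds. □

## 4. Reducing standard proofs to primal proofs

Let $T\subseteq\mathbb R^n$. Call an integral vector $g$

- *strict* for $T$ if $g^Tx<0$ for all $x\in T\setminus\{0\}$;
- *deep* for $T$ if $g^Tx\le-\|x\|_\infty$ for all $x\in T$.

We maintain a vector that is strict for the current polytope and move it through the lattice toward a large multiple of $c$. Doubling the vector, or halving it when all its components are even, needs no cuts. We first bound the cost of a unit step, and then the number of unit steps.

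### 4.1. One unit step

**Lemma 3.** *Let $R\subseteq[-1,1]^n$ be a polytope containing $0$, and let $g$ be strict for $R$. Let $h=g+e$ for a signed unit vector $e$. Suppose that*

$$F=\{x\in R\mid h^Tx=0,\ e^Tx=1\}$$

*has a refutation with $L$ cuts whose normal vectors $\pi$ satisfy $\ell(\pi)\le b$. Then at most $2nbL+2n+1$ primal CG cuts make $h$ strict.*

*Proof.* Throughout, $R$ and $F$ shrink as cuts are added. For each signed unit vector $r$, we have $(g+r)^Tx<1$ on $R$. We add the $2n$ primal cuts

$$(h-e+r)^Tx\le0.\tag{5}$$

The choice $r=e$ gives $h^Tx\le0$.

Say that a pair $(a,t)\in\mathbb Z^n\times\mathbb Z$ is *established* if, for some integer $M\ge0$, the inequality

$$(a-te+Mh)^Tx\le0\tag{6}$$

is valid for $R$. On $F$, this inequality reads $a^Tx\le t$. The pair $(0,0)$ is established, and we have three rules.

(a) If $(a,t)$ is established, then so is $(a,t+1)$. To see this, add $(h-e)^Tx\le0$ to (6).

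(b) If $(a,t)$ is established and $\rho\in\{0,\pm1\}^n$, then so is $(2a+\rho,2t+n)$. Double (6), add one inequality (5) for each nonzero component of $\rho$, and apply (a).

(c) If $(a,t)$ is established and $a^Tx<t$ on $F$, then one primal cut establishes $(a,t-1)$. Indeed, on $R$ we have

$$\big(a-(t-1)e+(M+1)h\big)^Tx=(a-te+Mh)^Tx+h^Tx+e^Tx\le1.$$

Equality would require $x\in F$ and $a^Tx=t$. Hence the left-hand side is less than $1$, and we can round down to $0$.

Now let $\pi^Tx\le\beta$ be the next cut of the refutation, and assume that all earlier ones are valid for $F$. If $F$ is empty, we stop. Otherwise let $F_0$ be the present set $F$, and put

$$\beta_k=\Big\lfloor\max_{x\in F_0}(\pi^{(k)})^Tx\Big\rfloor\qquad(k=0,\dots,b).$$

Then $\beta_b=0$, $\beta_0\le\beta$ and $\beta_k\ge2\beta_{k+1}-n$.

Suppose that $(\pi^{(k+1)},\beta_{k+1})$ is established. Rules (b) and (a) establish $(\pi^{(k)},\beta_k+2n)$. Since $F\subseteq F_0$, we may apply (c) $2n$ times to establish $(\pi^{(k)},\beta_k)$. Starting from $(\pi^{(b)},\beta_b)=(0,0)$, we thus make $\pi^Tx\le\beta$ valid for $F$ with $2nb$ cuts.

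After the whole refutation has been treated in this way, $F$ is empty. Then $(h+e)^Tx<1$ on $R$, and we add the cut $(h+e)^Tx\le0$. A remaining point with $h^Tx=0$ has $e^Tx\le0$. It therefore satisfies $g^Tx\ge0$ and equals $0$. Hence $h$ is strict. □

### 4.2. The number of unit steps

A *$T$-walk* is a sequence of vectors, all strict for $T$, in which consecutive vectors differ by a signed unit vector or by a factor of two. Its *cost* is its number of unit steps. The reverse of a $T$-walk is again a $T$-walk. Put $D=4n$.

**Lemma 4.** *Let $f$ be deep for $T$.*

1. *If $a\in\mathbb Z^n$ and $a^Tx\le0$ on $T$, then there is a $T$-walk from $Df$ to $a+Df$ of cost at most $\ell(a)(D\|f\|_1+n)$.*
2. *If $g$ is deep for $T$, then there is a $T$-walk from $Dg$ to $Dg+Df$ of cost $D\|f\|_1$.*

*Proof.* Two integer points $u,v$ are joined by $\|u-v\|_1$ unit steps that stay within maximum-norm distance $1$ of the segment $[u,v]$. To obtain these steps, round down a point moving along the segment, and make simultaneous changes of coordinates one at a time.

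For the first assertion, put $u_k=a^{(k)}+Df$. For $k=\ell(a)-1,\dots,0$, double $u_{k+1}$ and then follow the segment from $2u_{k+1}$ to $u_k$. This takes at most $D\|f\|_1+n$ unit steps. Each vector visited along the segment has the form

$$2^{-k}a+tf+r,\qquad t\ge D,\quad\|r\|_\infty\le3.$$

Its product with $x\in T$ is at most $(3n-D)\|x\|_\infty$, so it is strict for $T$.

For the second assertion, follow the segment from $Dg$ to $Dg+Df$. Each vector visited has the form $Dg+tf+r$ with $t\ge0$ and $\|r\|_\infty\le1$. It is strict for the same reason. □

### 4.3. Refutation by enumeration

The next lemma is the usual enumeration argument (compare [5]), with a bound on the coefficients.

**Lemma 5.** *A polytope in $[-1,1]^q\times\{0\}^{n-q}$ without integer points has a refutation with fewer than $3^{q+1}$ cuts, whose normal vectors have maximum norm at most $3^q$.*

*Proof.* Suppose that an integral inequality $a^Tx\le\beta$ is valid for the current polytope, and that $x_1,\dots,x_k$ take fixed integer values on the face $a^Tx=\beta$. We show by downward induction on $k$ that $a^Tx\le\beta-1$ can be derived with $(3^{q-k+1}-1)/2$ cuts.

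If $k=q$, the face is empty and one cut suffices. If $k<q$, consider the inequalities

$$(ja+e_{k+1})^Tx\le j\beta+1-j\qquad(j=0,1,2,3).\tag{7}$$

For $j=0$ this is a bound on a variable. Suppose that (7) is valid for some $j\le2$. Its sum with $a^Tx\le\beta$ is valid and defines a face on which $a^Tx=\beta$ and $x_{k+1}=1-j$. By induction we can lower the right-hand side of this sum by one, which gives (7) for $j+1$. Finally, (7) for $j=3$ and $x_{k+1}\ge-1$ imply $a^Tx\le\beta-\frac13$. One more cut completes the induction step.

For $k=0$, $a=0$ and $\beta=0$ we obtain a refutation. Each level of the recursion multiplies the normal vector by at most three and puts a $1$ in a new coordinate. This gives the bound on the coefficients. □

### 4.4. Proof of Theorem 2

Write $x=(y,w)$ with $y\in\mathbb R^q$ and $w\in\mathbb R^{n-q}$. Put

$$Y=\{y\in\{0,\pm1\}^q\setminus\{0\}\mid(y,0)\in Q\}.$$

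Let $T_1$ consist of $Y\times\{0\}$ and all points $(y,e_j)$ with $y\in\{0,\pm1\}^q$ and $1\le j\le n-q$. An integral vector $h=(h_y,h_w)$ is strict for $T_1$ if and only if it is deep for $T_1$. This holds exactly when

$$h_y^Ty\le-1\quad(y\in Y),\qquad h_w\le-(\|h_y\|_1+1)\mathbf 1.\tag{8}$$

*A starting vector.* Let $\tilde g$ be the sum of the normal vectors of $n$ linearly independent constraints of $Q$ that are tight at $0$, written in the form $a^Tx\le0$. This vector is strict for $Q$. Put

$$g=\big(\tilde g_y,\ -(\|\tilde g\|_1+1)\mathbf 1\big).$$

Since $w\ge0$ on $Q$, the vector $g$ is also strict for $Q$. It satisfies (8), and $\ell(g)=O(s)$.

*A short deep vector.* We claim that some $\phi\in\mathbb Z^q$ with $\|\phi\|_\infty\le q^{q/2}$ satisfies $\phi^Ty\le-1$ for all $y\in Y$. If $Y$ is empty, take $\phi=0$.

Otherwise these inequalities define a polyhedron, which contains $g_y$. A minimal face of it is the solution set of $r\le q$ independent equations $\phi^Ty=-1$. Choose a nonsingular $r\times r$ submatrix of this system, and set the other $q-r$ unknowns to zero. Multiply the resulting solution by the absolute value of the determinant, which is at least one. The inequalities still hold. By Cramer's rule, each nonzero component is now, up to sign, the determinant of an $r\times r$ matrix with entries $0,\pm1$. Hadamard's inequality proves the claim.

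Put $f=(\phi,-(\|\phi\|_1+1)\mathbf 1)$. This vector satisfies (8), and

$$\|f\|_1\le n\,(q\cdot q^{q/2}+1).\tag{9}$$

*First stage.* Lemma 4 gives a $T_1$-walk from $Dg$ through $Dg+Df$ to $Df$. By (9), its cost is at most $q^{q/2}s^{O(1)}$. Its first vector is strict for $Q$. We follow the walk, applying Lemma 3 at each unit step.

Consider a unit step that ends at $h$, and let $F$ be as in Lemma 3. By (8), every point of $F$ satisfies

$$0=h^Tx\le\|h_y\|_1-(\|h_y\|_1+1)\mathbf 1^Tw.$$

Hence $\mathbf 1^Tw\le0$ is a CG cut of $F$. An integer point surviving this cut would be nonzero and would lie in $Y\times\{0\}$, which is impossible since $h^Tx=0$. Lemma 5 therefore completes a refutation of $F$.

Each unit step thus needs at most $3^qs^{O(1)}$ primal cuts. At the end of the walk, $f'=Df$ is strict for the current polytope. We add the $2n$ primal cuts $(f'\pm e_i)^Tx\le0$ and call the resulting polytope $R_1$. These cuts make $f'$ deep for $R_1$.

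*Second stage.* Let $T_2$ be the set of points of $R_1$ that satisfy all cuts of the given standard proof. Then $f'$ is deep for $T_2$, and $c^Tx\le0$ on $T_2$. Put $N=D\|f'\|_1+1$. Lemma 4 gives a $T_2$-walk from $Df'$ to $Nc+Df'$ of cost at most $q^{q/2}s^{O(1)}$. Its first vector is strict for $R_1$, and we again follow the walk using Lemma 3.

Each vector $h$ of this walk is strict for $T_2$, so the corresponding set $F\subseteq R_1$ is disjoint from $T_2$. The cuts of the given standard proof are therefore a refutation of $F$. Each unit step thus needs at most $s^{O(1)}$ primal cuts.

At the end, every nonzero point of the current polytope satisfies

$$c^Tx<-\frac DN(f')^Tx<1.$$

So $c^Tx\le0$ is a primal CG cut. In total we have used at most $3^qq^{q/2}s^{O(1)}$ cuts. □

## 5. Primal cuts from arbitrary disjunctions

The class of $k$-term cuts includes the cuts from $t$ simultaneous splits, with $k=2^t$. It also includes the cuts from any lattice-free polyhedron with $k$ facets. For every fixed $k$, the following explicit example has an exponential gap.

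**Proposition 1.** *Let $k\ge2$ and $n\ge k+3$. There is an $(n,n-1)$-program, with $O(n)$ inequalities and coefficients of $O(n)$ bits, that has the unique optimum $0$ and a standard proof with $k+1$ cuts. Every proof for it by primal $k$-term cuts needs at least $2^{n-k-2}$ rounds.*

*Proof.* Let $m=n-k-2$, and put $s_r(x)=\sum_{l=r}^m2^{l-r}x_l$ for $r=1,\dots,m$. Let $Q$ be the set of all $(x,w,z)\in[-1,1]^m\times[-1,1]^{k+1}\times[0,1]$ such that, for all $r$ and $i$,

$$s_r(x)\ge0,\qquad w_i+s_1(x)\ge0,\tag{10}$$

$$2w_i+z\le2,\qquad z\le\mathbf 1^Tw.\tag{11}$$

The constraints (10) and $z\ge0$ are linearly independent, so $0$ is a vertex. Let $\sigma^T(x,w)$ be the sum of the left-hand sides in (10). The objective is $(\|\sigma\|_1+1)z-\sigma^T(x,w)$.

Since $w_i+z\le\frac32$ on $Q$, the inequalities $w_i+z\le1$ for $i=1,\dots,k$ are CG cuts. Adding them to $w_{k+1}+\frac12z\le1$ and $z\le\mathbf 1^Tw$ gives $(k+\frac32)z\le k+1$. Hence $z\le0$ is a CG cut. As in Lemma 1, this proves that $0$ is the unique optimum.

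For $0\le t<2^m$, let $\mathrm{bin}(t)\in\{0,1\}^m$ be the binary expansion of $t$, so that $s_r(\mathrm{bin}(t))=\lfloor t/2^{r-1}\rfloor$. Put

$$y(t,i)=(\mathrm{bin}(t),e_i,1)\qquad(i=1,\dots,k+1).$$

Call $\frac12(y(t,i)+y(t,j))$ with $i\ne j$ a *midpoint of level $t$*. Substitution in (10) and (11) shows two facts.

- Every midpoint lies in $Q$ and has objective value at least $1$.
- If $t'>t$, then $y(t',i')-y(t,i)$ is an integer point of $Q$, for all $i$ and $i'$.

Suppose that the current polytope contains all midpoints of level at least $t$. Consider a primal $k$-term cut $\varphi\le0$. Two of the $k+1$ integer points $y(t,i)$ lie in the same term of the disjunction; this pigeonhole argument is used for branch-and-bound trees in [8]. Their midpoint $p$ lies in that term and in the current polytope, so $\varphi(p)\le0$.

By the second fact, every midpoint of a higher level is the sum of $p$ and the average of two integer points of $Q$. Since $\varphi$ is nonpositive at those points, every such midpoint satisfies the cut. By induction, the midpoints of level $2^m-1$ survive $2^m-1$ rounds. □

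The number $k+1$ is within one of the best possible. A standard proof with $k-1$ cuts gives a $k$-term disjunction, with one term for the violation of each cut and one term in which all cuts hold. From this disjunction, $c^Tx\le0$ follows as a single primal cut.

## 6. Consequences for 0/1 programs

We first determine how many 0/±1 variables a 0/1 program can absorb.

**Corollary 1.** *Let $q(n)\le n$, and consider the $(n,q)$-programs with $q\le q(n)$. Every standard proof for these programs can be replaced by a primal proof of length polynomial in the total encoding length of the program and the proof if and only if $q(n)=O(\log n/\log\log n)$.*

*Proof.* If the condition holds, then $3^qq^{q/2}=n^{O(1)}$ and Theorem 2 applies. Conversely, take the program of Theorem 1 with $q=\min\{q(n),n-1\}$, whenever this is at least $2$. Pad it to $n$ variables by adding variables fixed at zero. The program and its two-cut proof have encoding length $n^{O(1)}$. A polynomial bound on the length of primal proofs therefore forces $q\log q=O(\log n)$. □

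By complementary slackness, the inequalities in a final dual certificate are tight at every optimal solution. One might therefore also require the intermediate cuts to be tight at all known optimal solutions. For 0/1 programs, this can be very costly already with two solutions.

**Corollary 2.** *For every odd $n\ge5$ there is a 0/1 program with $n$ variables, polynomial encoding length and a standard proof with two cuts, together with two optimal solutions $\bar x$ and $\tilde x$, such that:*

1. *for each of $\bar x$ and $\tilde x$, there is a proof of polynomial length whose CG cuts are tight at that point;*
2. *proofs whose CG cuts are tight at both points exist, but need at least $n^{(1/4-o(1))n}$ rounds.*

*Proof.* Let $n=2q+1$, let $Q$ be the polytope of Section 3, and put

$$Q'=\{(\xi,\eta,z)\in[0,1]^{2q+1}\mid(\xi-\eta,z)\in Q\}.$$

Substitute $x=\xi-\eta$ in the objective and in the two cuts of Lemma 1. The points $\bar x=(0,0,0)$ and $\tilde x=(\mathbf 1,\mathbf 1,0)$ are optimal. After complementing variables, either of them is the origin of an $(n,0)$-program. Theorem 2 gives the first assertion.

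Consider a cut that is tight at both points. It has the form $a^T\xi+d^T\eta+\alpha z\le0$ with $\mathbf 1^T(a+d)=0$. It holds at the integer points $(e_i,e_i,0)$ of $Q'$, so $a+d\le0$. Hence $d=-a$, and the cut depends only on $(\xi-\eta,z)$.

The map $(\xi,\eta,z)\mapsto(\xi-\eta,z)$ sends $Q'$ onto $Q$, and it stays onto when corresponding cuts are added on both sides. So proofs for $Q'$ whose CG cuts are tight at both points correspond, round by round, to primal proofs for $Q$. These exist by Theorem 2. By Theorem 1 they need at least $q^{(1/2-o(1))q}=n^{(1/4-o(1))n}$ rounds. □

The first assertion also gives a remedy for the programs of Theorem 1. Writing each 0/±1 variable as the difference of two 0/1 variables reduces the length of a shortest primal proof from $q^{(1/2+o(1))q}$ to a polynomial in $q$.
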